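\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{lm}{{\sc Lemma}}
\newtheorem{tm}{{\sc Theorem}}
\newtheorem{df}{{\sc Definition}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\large\bf A Least-Squares Proof of the Belief-Based Characterization of
Reduced-Form Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{LA23} characterizes the joint distributions of the beliefs that players
in a game of chance can hold about their own victory. His proof invokes
Border's theorem for general, correlated types. We give a short direct proof of
the full characterization. Choose the game whose posteriors are closest to the
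desired ones in mean square. In this game the winner is almost surely a player
whose posterior falls furthest short of its target, and a single Border
inequality then shows that nobody falls short. Apart from elementary
integration and conditional expectation, the proof uses only the completeness
of $L^2$.
\end{abstract}

\section{Introduction}

Three players look at their cards, and each works out her own chance of
winning. An observer is told the joint distribution of the three numbers, but
knows neither the deck nor the rules. Can he tell whether any game could have
produced this distribution? The main theorem of \citet{LA23} answers the
question for any finite number of players. Such a game exists exactly when the
distribution satisfies a version of the inequalities of \citet{BO91}, which
Lang calls the Border$^*$ inequalities.

The hard direction is to build a game from the inequalities. Lang takes each
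player's type to be her belief, and obtains the rules of the game by citing
Border's theorem in the form due to \citet{CKM13}. All of the difficulty lies
in that citation. Beliefs may be asymmetric, correlated and continuously
distributed, so the short proofs of Border's theorem for finite or independent
types do not suffice.

We build the game by least squares. Call the difference between a type's target
belief and her actual chance of winning her \emph{shortfall}, and choose the
rules that minimize the mean squared shortfall. These rules award the prize to
a player with the largest shortfall, since otherwise a small change would
improve them. So whenever some player at the table has a positive shortfall,
such a player wins. The types with a positive shortfall therefore already
receive all the probability that any game could give them. If they are still
short, their targets violate a Border$^*$ inequality.

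That is the whole argument, apart from the existence of the minimizer, which we
derive from the parallelogram law. There is no flow theorem, no separation or
duality theorem, no approximation by finite type spaces, and no passage from
testing sets to general weight functions. The idea of balancing an allocation
by minimizing a convex cost comes from combinatorial optimization
\citep{FU80,HA90}. Our contribution is to see that it proves Lang's theorem
directly and in full generality.

Section 2 sets out the model and gives the complete proof. It also shows that
the same argument yields Border's theorem for an arbitrary prior. Section 3
transfers the result to information structures. Section 4 compares the proof
with earlier ones. The Appendix proves the two by-products, neither of which is
used for the main theorem.

\section{A Poker Game Model}

We use the model of \citet{LA23}. The agents are $N=\{1,\dots,n\}$, $n\ge2$,
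and $\Delta(N)\subset\mathbb R^n$ is the probability simplex. Agent $i$ has a
measurable type space $T_i$. A \emph{prior} is any probability measure $\mu$ on
the product $T=T_1\times\dots\times T_n$. Its marginals are $\mu_i$, and $\E$
denotes expectation under $\mu$. An \emph{outcome function} is a measurable map
$a:T\to\Delta(N)$, where $a_i(t)$ is the probability that $i$ wins at the
profile $t$. A \emph{game} consists of type spaces, a prior and an outcome
function.

After seeing her type, agent $i$ believes that she wins with probability
\[
Q^a_i(t_i)=\E[a_i\mid t_i]\in[0,1].
\]
By the definition of conditional expectation, for every bounded measurable
$g:T_i\to\mathbb R$,
\begin{equation}\label{eq:ce}
\E\big[g(t_i)\,Q^a_i(t_i)\big]=\E\big[g(t_i)\,a_i(t)\big].
\end{equation}
An \emph{interim outcome function} is any profile $Q=(Q_1,\dots,Q_n)$ of
measurable functions $Q_i:T_i\to[0,1]$. We also view it as the map
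$t\mapsto(Q_1(t_1),\dots,Q_n(t_n))$. It is \emph{implementable} if $Q=Q^a$
almost surely for some outcome function $a$.

\begin{df}
A Borel probability measure $\nu$ on $[0,1]^n$ is \emph{feasible} if there is a
game in which $Q^a$ has distribution $\nu$.\footnote{Lang defines $Q^a_i(t_i)$
at every $t_i$, as the integral of $a_i$ against a conditional distribution
$\mu(\cdot\mid t_i)$. This is a version of $\E[a_i\mid t_i]$, and the
distribution of $Q^a$ is the same for all versions. The game we construct has
$T=[0,1]^n$, where conditional distributions exist. So both directions of our
proof apply to his definition as written.}
\end{df}

\subsection{Main Result}

Write $\nu_i$ for the $i$th marginal of $\nu$.

\begin{tm}[\citealp{LA23}, Theorem 1]\label{tm:main}
A Borel probability measure $\nu$ on $[0,1]^n$ is feasible if and only if
\begin{equation}\label{eq:B1}
\sum_{i\in N}\int_{C_i}x_i\,d\nu_i(x_i)\le
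\nu\big(\{x: x_i\in C_i\text{ for some }i\}\big)
\end{equation}
for all Borel sets $C_1,\dots,C_n\subseteq[0,1]$, and
\begin{equation}\label{eq:B2}
\sum_{i\in N}\int_{[0,1]}x_i\,d\nu_i(x_i)=1 .
\end{equation}
\end{tm}

Conditions \eqref{eq:B1} and \eqref{eq:B2} are the Border$^*$ inequalities. In
place of Border's theorem we use the following lemma, which assumes no
inequalities at all.

\begin{lm}\label{lm:ls}
For every prior $\mu$ and every interim outcome function $Q$, there is an
outcome function $a$ whose shortfalls $d_i=Q_i-Q^a_i$ satisfy, for almost every
$t$ and all $i$,
\begin{equation}\label{eq:max}
a_i(t)>0\quad\Longrightarrow\quad d_i(t_i)=\max_{j\in N}d_j(t_j).
\end{equation}
\end{lm}

\begin{proof}
Let $\|f\|^2=\sum_i\E[f_i^2]$. We show that some outcome function $a$ minimizes
$\|Q-Q^a\|$, and that it satisfies \eqref{eq:max}.

\medskip\noindent\emph{Step 1: a minimizer exists.}
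Let $m$ be the infimum, and let $S_k$ be the set of outcome functions $a$ with
$\|Q-Q^a\|\le m+1/k$. These sets are nonempty, convex and decreasing. Hence
$r_k=\inf_{a\in S_k}\|a\|^2$ increases to a limit $r\le1$. Pick $a^k\in S_k$
with $\|a^k\|^2\le r+1/k$. For $l\ge k$ the midpoint of $a^k$ and $a^l$ lies in
$S_k$, so
\[
\|a^k-a^l\|^2=2\|a^k\|^2+2\|a^l\|^2-4\Big\|\frac{a^k+a^l}{2}\Big\|^2
\le4\Big(r+\frac1k-r_k\Big)\longrightarrow0 .
\]
Thus $a^k$ converges in $L^2$ to some $a$. Since $\Delta(N)$ is closed, $a$ is
an outcome function after a change on a null set. Jensen's inequality gives
$\|Q^{a^k}-Q^a\|\le\|a^k-a\|\to0$, so $\|Q-Q^a\|=m$.

\medskip\noindent\emph{Step 2: the first-order condition.}
Let $d=Q-Q^a$, and let $b$ be the outcome function under which the
lowest-numbered agent with the largest $d_i(t_i)$ wins. For
$0<\varepsilon\le1$, $a+\varepsilon(b-a)$ is an outcome function. By minimality
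and \eqref{eq:ce},
\[
\|d\|^2\le\|d-\varepsilon(Q^b-Q^a)\|^2
=\|d\|^2-2\varepsilon\,\E\sum_i d_i(b_i-a_i)+\varepsilon^2\|Q^b-Q^a\|^2 .
\]
Cancel $\|d\|^2$, divide by $\varepsilon$ and let $\varepsilon\to0$. This gives
\[
0\ge\E\sum_i d_i(b_i-a_i)=\E\sum_i a_i\Big(\max_j d_j-d_i\Big).
\]
Each term of the last sum is nonnegative, so each vanishes almost surely. This
is \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:main}]
{\bf Only If.} Suppose $Q^a$ has distribution $\nu$ in some game. By
\eqref{eq:ce}, and because $a$ takes values in $\Delta(N)$,
\[
\sum_i\int_{C_i}x_i\,d\nu_i=\E\sum_i a_i\one_{C_i}(Q^a_i)
\le\mu\big(Q^a_i\in C_i\text{ for some }i\big).
\]
This is \eqref{eq:B1}. When every $C_i$ is $[0,1]$, the middle term equals $1$,
which is \eqref{eq:B2}.

\medskip
{\bf If.} Take $T=[0,1]^n$, $\mu=\nu$ and $Q_i(x_i)=x_i$, and let $a$ and $d$
be given by Lemma \ref{lm:ls}. Put
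\[
C_i=\{x_i: d_i(x_i)>0\},\qquad U=\{x: x_i\in C_i\text{ for some }i\}.
\]
On $U$ the largest shortfall is positive, so by \eqref{eq:max} only agents with
$x_i\in C_i$ can win. Outside $U$ there are no such agents. Hence
$\sum_i a_i(x)\one_{C_i}(x_i)=\one_U(x)$ almost surely. Taking expectations and
using \eqref{eq:ce}, we get $\sum_i\int_{C_i}Q^a_i\,d\nu_i=\nu(U)$. Therefore,
by \eqref{eq:B1},
\begin{equation}\label{eq:key}
\sum_i\int_{C_i}d_i\,d\nu_i=\sum_i\int_{C_i}x_i\,d\nu_i-\nu(U)\le0 .
\end{equation}
Since $d_i>0$ on $C_i$, every $C_i$ is $\nu_i$-null. That is, $d_i\le0$ almost
surely. But $\sum_i\E[d_i]=1-\E\sum_i a_i=0$ by \eqref{eq:B2}, so $d=0$ almost
surely. Thus $Q^a(x)=x$ for $\nu$-almost every $x$, and $Q^a$ has distribution
$\nu$.
\end{proof}

\subsection{An Interpretation of the Proof}

The least-squares game exists whether or not $\nu$ is feasible, and the
equality in \eqref{eq:key} always holds. So for any $\nu$ satisfying
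\eqref{eq:B2}, either this game generates $\nu$, or the types that it leaves
short form testing sets at which \eqref{eq:B1} fails.

For example, let $n=2$ and let $\nu$ be uniform on the diagonal $x_1=x_2$.
Condition \eqref{eq:B2} holds. Each agent knows the whole profile, so $Q^a=a$
almost surely, and the best approximation is a fair coin toss. The shortfalls
are $d_i=x_i-\frac12$, and $C_1=C_2=(\frac12,1]$. At these sets \eqref{eq:B1}
would read $\frac34\le\frac12$. It fails by $\frac14$, which is the total
expected positive shortfall.

\subsection{Characterization with a Given Prior}

Lemma \ref{lm:ls} holds for every prior. As a result, the same argument proves
the version of Border's theorem that Lang cites, and measures how far a given
$Q$ is from being implementable. For a profile $E=(E_1,\dots,E_n)$ of
measurable sets $E_i\subseteq T_i$, define
\[
V(E)=\sum_{i\in N}\int_{E_i}Q_i\,d\mu_i-\mu\big(t_i\in E_i\text{ for some }i\big).
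\]

\begin{tm}\label{tm:prior}
For every prior $\mu$ and every interim outcome function $Q$,
\begin{equation}\label{eq:minmax}
\min_a\sum_{i\in N}\E\big[(Q_i-Q^a_i)^+\big]=\max_E V(E),
\end{equation}
where $a$ ranges over outcome functions and both extrema are attained. In
particular, $Q$ is implementable if and only if $V(E)\le0$ for all $E$ and
$\sum_i\E[Q_i]=1$.
\end{tm}

For finite type spaces, \eqref{eq:minmax} is an instance of the max-flow
min-cut theorem. Here it is a consequence of the proof, not an input to it.

\section{The General Model}

Let $\Omega$ be a finite state space, partitioned into nonempty events
$A_1,\dots,A_n$. An \emph{information structure} is a joint distribution $P$ of
a state in $\Omega$ and signals $s_1,\dots,s_n$ taking values in measurable
spaces. The marginal of $P$ on $\Omega$ is not prescribed. Agent $i$ sees $s_i$
and forms the belief $P(A_i\mid s_i)$. Reading $A_i$ as the event that $i$ wins
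turns Theorem \ref{tm:main} into the following result.

\begin{tm}[\citealp{LA23}, Theorem 4]\label{tm:general}
Let $A_1,\dots,A_n$ be nonempty and partition $\Omega$. A Borel probability
measure $\nu$ on $[0,1]^n$ is the distribution of
$\big(P(A_i\mid s_i)\big)_{i\in N}$ for some information structure if and only
if it satisfies \eqref{eq:B1} and \eqref{eq:B2}.
\end{tm}

\section{Relation to Literature}

Theorems \ref{tm:main} and \ref{tm:general} are due to \citet{LA23}, and we
follow him in using beliefs as types. The implementation problem goes back to
\citet{MR84} and \citet{MA84}, and our necessity argument is the standard one
from that literature. For two agents, Theorem \ref{tm:main} is equivalent to
the characterization of beliefs about a common event in \citet{DDM95} and
\citet{ABST21}, which rests on existence theorems for measures with given
marginals.

Most proofs of Border's theorem treat special cases. \citet{BO91} handles
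symmetric independent types by compactness, separation and hierarchical
auctions, and \citet{HR15} give a simpler proof for that case. \citet{MI11} and
\citet{CDW17} allow asymmetry but keep independence. \citet{BO07} applies the
theorem of the alternative to finite type spaces. The version that Lang uses
comes from \citet{CKM13}, who solve a network flow problem for finite type
spaces and then pass to general ones. Their result also covers capacity
constraints, which we do not consider.

The shortest alternative that we know is the support-function method, developed
for finite types by \citet{VO11}, \citet{GK23} and \citet{VS22}. To give
Theorem \ref{tm:main}, it needs four steps:
\begin{enumerate}
\item[(i)] show that the set of implementable $Q$ is closed;
\item[(ii)] apply a separation theorem to this set;
\item[(iii)] compute its support function at weights $f_i(t_i)$ as
$\E\max_i f_i$, by letting the highest weight win;
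\item[(iv)] deduce $\sum_i\E[f_iQ_i]\le\E\max_i f_i$ for arbitrary weights, by
decomposing them into level sets and combining the Border inequalities of all
levels.
\end{enumerate}
A Hahn--Banach argument in the manner of \citet{ST65} replaces (i) and (ii) by
an extension theorem and a representation theorem, and still needs (iv). In our
proof, Step 1 plays the role of (i) and is proved in full, and Step 2 uses the
rule from (iii). Nothing is cited for (ii), and (iv) is replaced by one
application of \eqref{eq:B1}. Nearest points are of course a classical source
of separating hyperplanes. The saving comes from keeping the information that a
separation theorem discards: the weights $d_i$ are themselves the errors, so it
is enough to know where they are positive.

The closest antecedents of the method lie outside auction theory. \citet{HA90}
shows that an assignment of consumers to finitely many locations minimizes a
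strictly convex cost of the loads exactly when each consumer uses only her
least loaded locations. Lemma \ref{lm:ls} is an analogue, with type profiles as
consumers and types as locations. \citet{FU80} shows that the level sets of the
minimum-norm base of a polymatroid are tight, which is the finite counterpart
of the equality in \eqref{eq:key}. \citet{HA96} studies balanced loads in
infinite networks, and \citet{CH26} develops the related density decomposition
for measurable bipartite relations. Step 1 is the textbook argument that a
decreasing sequence of nonempty bounded closed convex sets in a Hilbert space
has a common point. We claim none of these ideas as new, but we are not aware
of an earlier proof of Lang's theorem or Border's theorem along these lines.

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{tm:prior}}

\begin{proof}
Let $a$ be any outcome function, $d=Q-Q^a$, and $E$ any profile of measurable
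sets. Put $U=\{t: t_i\in E_i\text{ for some }i\}$. Then
$\sum_i a_i(t)\one_{E_i}(t_i)\le\one_U(t)$, so \eqref{eq:ce} gives
\[
V(E)\le\sum_i\int_{E_i}d_i\,d\mu_i\le\sum_i\E[d_i^+].
\]
Now take $a$ from Lemma \ref{lm:ls} and $E_i=\{d_i>0\}$. The second inequality
becomes an equality. So does the first, because \eqref{eq:max} gives
$\sum_i a_i\one_{E_i}=\one_U$ almost surely. This proves \eqref{eq:minmax}.

It follows that $V(E)\le0$ for all $E$ if and only if some outcome function $a$
has $Q_i\le Q_i^a$ almost surely for all $i$. Since $\sum_i\E[Q^a_i]=1$, such an
$a$ implements $Q$ if and only if $\sum_i\E[Q_i]=1$.
\end{proof}

\subsection{Proof of Theorem \ref{tm:general}}

\begin{proof}
{\bf Only If.} Given an information structure, let the types be the signals,
let $\mu$ be their joint distribution, and let $a_i(s)=P(A_i\mid s)$. Since the
$A_i$ partition $\Omega$, we may choose versions with $a(s)\in\Delta(N)$ for all
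$s$. By iterated expectations, $Q^a_i(s_i)=P(A_i\mid s_i)$ almost surely. So
$\nu$ is feasible, and Theorem \ref{tm:main} applies.

{\bf If.} Theorem \ref{tm:main} gives a game in which $Q^a$ has distribution
$\nu$. Fix a state $\omega_i\in A_i$ for each $i$. Draw $t$ from $\mu$, let the
state be $\omega_i$ with probability $a_i(t)$, and set $s=t$. Then
$P(A_i\mid s_i)=\E[a_i\mid t_i]=Q^a_i(t_i)$ almost surely.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2021)]{ABST21}
I.~Arieli, Y.~Babichenko, F.~Sandomirskiy, and O.~Tamuz.
Feasible joint posterior beliefs.
\emph{Journal of Political Economy}, 129(9), 2021.

\bibitem[Border(1991)]{BO91}
K.~Border.
Implementation of reduced form auctions: A geometric approach.
\emph{Econometrica}, 59(4):1175--1187, 1991.

\bibitem[Border(2007)]{BO07}
K.~Border.
Reduced form auctions revisited.
\emph{Economic Theory}, 31:167--181, 2007.

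\bibitem[Cai et~al.(2017)]{CDW17}
Y.~Cai, C.~Daskalakis, and S.~M. Weinberg.
A constructive approach to reduced-form auctions with applications to
multi-item mechanism design.
arXiv:1112.4572v2, 2017.

\bibitem[Chan(2026)]{CH26}
T-H.~H. Chan.
Universal closest refinement on measurable bipartite relations.
arXiv:2604.10274, 2026.

\bibitem[Che et~al.(2013)]{CKM13}
Y.-K. Che, J.~Kim, and K.~Mierendorff.
Generalized reduced-form auctions: A network-flow approach.
\emph{Econometrica}, 81(6):2487--2520, 2013.

\bibitem[Dawid et~al.(1995)]{DDM95}
A.~P. Dawid, M.~H. DeGroot, and J.~Mortera.
Coherent combination of experts' opinions.
\emph{Test}, 4:263--313, 1995.

\bibitem[Fujishige(1980)]{FU80}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight
vector.
\emph{Mathematics of Operations Research}, 5(2):186--196, 1980.

\bibitem[Goeree and Kushnir(2023)]{GK23}
J.~Goeree and A.~Kushnir.
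A geometric approach to mechanism design.
\emph{Journal of Political Economy Microeconomics}, 1(2), 2023.

\bibitem[Hajek(1990)]{HA90}
B.~Hajek.
Performance of global load balancing by local adjustment.
\emph{IEEE Transactions on Information Theory}, 36(6):1398--1414, 1990.

\bibitem[Hajek(1996)]{HA96}
B.~Hajek.
Balanced loads in infinite networks.
\emph{Annals of Applied Probability}, 6(1):48--75, 1996.

\bibitem[Hart and Reny(2015)]{HR15}
S.~Hart and P.~Reny.
Implementation of reduced form mechanisms: A simple approach and a new
characterization.
\emph{Economic Theory Bulletin}, 3:1--8, 2015.

\bibitem[Lang(2023)]{LA23}
X.~Lang.
A belief-based characterization of reduced-form auctions.
arXiv:2307.04070, 2023.

\bibitem[Maskin and Riley(1984)]{MR84}
E.~Maskin and J.~Riley.
Optimal auctions with risk averse buyers.
\emph{Econometrica}, 52(6):1473--1518, 1984.

\bibitem[Matthews(1984)]{MA84}
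S.~Matthews.
On the implementability of reduced form auctions.
\emph{Econometrica}, 52(6):1519--1522, 1984.

\bibitem[Mierendorff(2011)]{MI11}
K.~Mierendorff.
Asymmetric reduced form auctions.
\emph{Economics Letters}, 110(1):41--44, 2011.

\bibitem[Strassen(1965)]{ST65}
V.~Strassen.
The existence of probability measures with given marginals.
\emph{Annals of Mathematical Statistics}, 36(2):423--439, 1965.

\bibitem[Valenzuela-Stookey(2022)]{VS22}
Q.~Valenzuela-Stookey.
Greedy allocations and equitable matchings.
arXiv:2207.11322, 2022.

\bibitem[Vohra(2011)]{VO11}
R.~Vohra.
\emph{Mechanism Design: A Linear Programming Approach}.
Cambridge University Press, 2011.

\end{thebibliography}
\end{document}
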